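# Identifiability of Nonlinear and Nonstationary Spatio-Temporal Blind Source Separation from a Single Realization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifiability theorems for nonlinear blind source separation start from the distribution of the data. A nonstationary spatio-temporal field on a bounded region is observed only once, and its distribution cannot be learned. We show that the latent components can nevertheless be recovered exactly from that one realization, although the mixing function, trends, variances and autoregressive coefficients are all unknown smooth functions. For autoregressive components with Matérn innovations, spatial dimension $D\le 3$ and analytic mixing, a component is recoverable if and only if two conditions hold. No other component may be more than $D/2$ smoother, and no other component may share its smoothness, autoregressive coefficients and variance profile. This is also the criterion for linear mixing, so nonlinearity costs no identifiability. When the second condition holds for all components, we determine the remaining indeterminacy exactly: it is a group of triangular nonlinear maps. We also construct an estimator that is consistent under noisy infill sampling.

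## 1 Introduction

Let $x(s,t)\in\mathbb R^S$ be observed at locations $s$ of a bounded domain $\mathcal S\subset\mathbb R^D$ and at times $t=1,\dots,T$. Nonlinear blind source separation (BSS) explains such data by $P$ independent latent fields and an unknown injective mixing function,

$$x(s,t)=f(z(s,t)).\tag{1}$$

Independence alone does not determine $z$, but nonstationarity or serial dependence can [9, 10, 11]. Hälvä et al. [8] showed that Gaussian latent fields are identifiable exactly when their covariance kernels differ. Sipilä, Nordhausen and Taskinen [18] studied autoregressive (AR) fields whose trend, variance and AR coefficients change over space and time, and proposed a variational autoencoder for estimating them.

These theorems compare two models that give the data the same *distribution*. In the setting of [18], however, there is one realization, and every pair $(s,t)$ occurs once. Sampling more densely reveals that realization but not its distribution, even for a stationary scalar Matérn field [19, 23]. When $P$ is large, the realization visits only a null set of the latent space. The theory therefore leaves open whether the components can be recovered from such data. Consistency results for a single path, such as [2] for linear and [16] for nonlinear mixing, let the domain grow and rely on ergodicity or decaying dependence.

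On a fixed domain, the closest results concern other problems. Equivalence of multivariate Gaussian laws is studied in [3]. Quadratic variations recover a deformation of the spatial coordinates in [1]. A smoothness gap of $D/2$ governs the estimability of a linear regression slope between two fields in [5]. The use of local covariances for nonlinear separation goes back to [12, 17], and [22] recently used changes of the diffusion coefficient between two environments. In these three works the local covariance is available as a function on the state space. To our knowledge, no earlier result separates a nonparametric nonlinear mixture from one realization on a bounded domain.

Our leading example is the latent model of [18] with Matérn innovations:

$$z_i(s,t)=\mu_i(s,t)+\sum_{r=1}^{\min(R,\,t-1)}\gamma_{i,r}(s,t)\bigl(z_i(s,t-r)-\mu_i(s,t-r)\bigr)+\sigma_i(s,t)\,w_i(s,t).\tag{2}$$

The $w_i(\cdot,t)$ are independent centered stationary Gaussian fields with spectral density $(\phi_i^{-2}+|\xi|^2)^{-\nu_i-D/2}$. The functions $\mu_i$, $\gamma_{i,r}$ and $\sigma_i>0$ are $C^\infty$ in $s$ and arbitrary in $t$.

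The main idea is that the local covariance of $x$ varies for two reasons. The Jacobian of $f$ varies as roughly as the latent path, whereas the nonstationarity varies smoothly. A single path suffices to tell the two apart.

Section 2 gives the identifiability results and Section 3 a consistent estimator. Section 4 contains examples, and Section 5 concludes. The lemmas and proofs are in Appendices A and B.

## 2 Latent component model and identifiability from one realization

We first treat a general class of Gaussian fields in Theorems 1–3, and then specialize to (2) in Proposition 2 and Corollary 1.

Let $\mathcal S=[0,1]^D$, which by rescaling stands for an arbitrarily small cube. Let $T\ge1$ be fixed, and write $z^t=z(\cdot,t)$. Fix an integer $m$, as large as desired, and put $q=m(ST+1)+2$ and $p=q+m^2$. We use the differences

$$\Delta_ku(s)=\sum_{l=0}^m(-1)^l\binom ml u(s+l2^{-k}e_1),\qquad s\in\mathcal S_k=\{s\in\mathcal S:s+m2^{-k}e_1\in\mathcal S\}.$$

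**Definition 1.** A field $z=(z_1,\dots,z_P)$, $P\le S$, is *admissible* if its components are independent continuous Gaussian fields with $C^\infty$ means, and each has a smoothness $\nu_i\in(1/m,(m-D)/2)$ for which the following hold.

* **(A1)** For all finite signed measures $\lambda_1,\dots,\lambda_T$ on $\mathcal S$, up to constant factors,
$$\operatorname{Var}\Bigl(\sum_t\int z_i^t\,d\lambda_t\Bigr)\asymp\sum_t\int|\hat\lambda_t(\xi)|^2(1+|\xi|^2)^{-\nu_i-D/2}\,d\xi .$$
* **(A2)** There are $\eta>0$ and a symmetric $C^\infty$ matrix function $K_i(s)=(K_i^{tt'}(s))_{t,t'\le T}$ with positive diagonal such that, uniformly in $s\in\mathcal S_k$ and $s'\in\mathcal S$,
$$2^{2k\nu_i}\operatorname{Cov}\bigl(\Delta_kz_i^t(s),\Delta_kz_i^{t'}(s)\bigr)=K_i^{tt'}(s)+O(2^{-k\eta}),$$
$$2^{2k\nu_i}\operatorname{Cov}\bigl(z_i^t(s'),\Delta_kz_i^{t'}(s)\bigr)=O(1).$$

A *model* consists of an admissible field and $C^\infty$ maps $f:\mathbb R^P\to\mathbb R^S$ and $g:\mathbb R^S\to\mathbb R^P$ with $g\circ f=\mathrm{id}$.

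The definition requires neither stationarity, separability nor an AR structure. We call two different components $i$ and $j$ *twins* if $\nu_i=\nu_j$ and $K_j=cK_i$ for a constant $c$.

To speak of identifiability from one realization, we need a property of individual paths that holds almost surely in every model. For continuous $u,v$ and a bounded weight $\chi$, let

$$Q_n^\nu(u,v;\chi)=2^{-n}\sum_{k=1}^{2^n}2^{2k\nu}\int_{\mathcal S_k}\chi\,\Delta_ku\,\Delta_kv\,ds .$$

For a continuous function $\rho$, we write $[u,v]_\nu=\rho$ if $Q_n^\nu(u,v;\mathbf 1_B)\to\int_B\rho$ for every dyadic cube $B\subset\mathcal S$. This bracket is symmetric and bilinear.

**Definition 2.** A function $z:\mathcal S\times\{1,\dots,T\}\to\mathbb R^P$ is a *regular path* if there are numbers $\nu_i\in(1/m,(m-D)/2)$ and symmetric $C^p$ matrix functions $K_i$ with positive diagonal such that the following hold.

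* **(R1)** Each $z_i^t$ belongs to the Hölder space $C^\alpha(\mathcal S)$ for every $\alpha<\nu_i$.
* **(R2)** If $F\in C^q(\mathbb R^D\times\mathbb R^{PT})$ vanishes at $(s,z^1(s),\dots,z^T(s))$ for all $s\in\mathcal S$, then so do its first derivatives in the last $PT$ variables.
* **(R3)** For all $j,t,t'$, if $F\in C^p(\mathbb R^P)$ satisfies $\partial_iF(z^t)\equiv0$ whenever $\nu_i<\nu_j-D/2$, then
$$[F(z^t),z_j^{t'}]_{\nu_j}=\partial_jF(z^t)\,K_j^{tt'}.$$

Property (R2) is an analogue of true roughness [7]. Property (R3) is a chain rule in the spirit of pathwise Itô calculus [6]. It applies even when $F(z^t)$ is rougher than $z_j$. Both are required for all $F$ at once, because a competing mixing function may be chosen after seeing the data.

**Proposition 1.** *For each $P\le S$ there are sets $\mathcal R_{P,1}\subset\mathcal R_{P,2}\subset\cdots$ of regular paths, compact in the uniform norm, whose union has probability one under every admissible law. Almost surely, the path is regular with the $\nu_i$ and $K_i$ of its law.*

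**Definition 3.** A *representation* of a function $x$ is a triple $(\tilde z,\tilde f,\tilde g)$, consisting of a regular path of any dimension $\tilde P\le S$ and $C^p$ maps $\tilde f:\mathbb R^{\tilde P}\to\mathbb R^S$ and $\tilde g:\mathbb R^S\to\mathbb R^{\tilde P}$, such that $x=\tilde f(\tilde z)$ and $\tilde z=\tilde g(x)$. A component $z_i$ of a model is *identifiable from one realization*, within a given class of maps, if almost surely every representation of $x$ in that class has a component $cz_i+d$ with constants $c\ne0$ and $d$.

By Proposition 1, the true triple is almost surely a representation. Any other model whose law is not singular to the true law supplies a representation with positive probability. The results below therefore cover all such competitors, including those with the same distribution.

The main theorem shows that the nonlinearity can be removed using one path.

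**Theorem 1.** *Let $(z,f,g)$ and $(\tilde z,\tilde f,\tilde g)$ be representations of the same $x$, and put $\nu_*=\max_i\nu_i-D/2$.*

*(i) We have $\tilde P=P$ and, after reordering $\tilde z$, $\tilde\nu_i=\nu_i$ for all $i$.*

*(ii) Let $I=\{i:\nu_i=\nu\}$ be nonempty, with $\nu\ge\nu_*$. For each $t$ there are an invertible matrix $A_t$ and a vector $d_t$ such that $\tilde z_I^t=A_tz_I^t+d_t$ on $\mathcal S$.*

*(iii) Fix $t$ and such a set $I$, and put $M_j(s,t')=K_j^{tt'}(s)^2/K_j^{t't'}(s)$. If $i\in I$ and $M_i$ is not a constant multiple of $M_j$ for any other $j\in I$, then some component of $\tilde z^t$ equals $cz_i^t+d$ with $c\ne0$.*

A mixing function that is only smooth can be changed away from the visited set, and different times may visit disjoint sets. This is why $A_t$ may depend on $t$. For analytic maps the conclusions become global, so they also apply to observations not yet made.

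**Theorem 2.** *In Theorem 1, assume that $f,g,\tilde f,\tilde g$ are real analytic. Then $h=\tilde g\circ f$ is a diffeomorphism of $\mathbb R^P$, and $f=\tilde f\circ h$ on all of $\mathbb R^P$.*

*(i) If $\nu_i\ge\nu_*$ and $i$ has no twin, then $h_a(y)=cy_i+d$ on $\mathbb R^P$ for some $a$, with $c\ne0$.*

*(ii) If there are no twins, then after reordering,*

$$h_i(y)=c_iy_i+\psi_i\bigl(y_l:\nu_l>\nu_i+D/2\bigr),\qquad c_i\ne0,\quad i=1,\dots,P.\tag{3}$$

Here a function of no variables is a constant. In particular, if there are no twins and the $\nu_i$ differ by at most $D/2$, then one realization determines the entire mixing function, up to permutation, scale and location of its arguments.

The next theorem shows that the class (3) cannot be reduced. It also extends the Feldman–Hájek dichotomy to these non-Gaussian fields.

**Theorem 3.** *Consider a model $(z,f,g)$.*

*(i) For every $h$ of the form (3) with $C^\infty$ functions $\psi_i$, the model with latent field $(c_iz_i)_{i\le P}$ and maps $(f\circ h^{-1},h\circ g)$ gives $x$ a law equivalent to the original one.*

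*(ii) If the maps are analytic and there are no twins, then the law of $x$ under any other model with analytic maps is either equivalent or singular to the original one.*

Equivalent laws have the same null sets and the same limits in probability. The indeterminacy (3) therefore binds every estimator and does not depend on our choice of regular paths.

We now return to the AR model, with $m$ large enough for the $\nu_i$ under consideration.

**Proposition 2.** *The field (2) is admissible. Components $i$ and $j$ are twins if and only if $\nu_i=\nu_j$, all their AR coefficients in (2) agree, and $\sigma_j/\sigma_i$ is constant in $(s,t)$.*

**Corollary 1.** *Let $z$ follow (2), let $D\le3$, and let all maps be analytic. Then $z_i$ is identifiable from one realization if and only if*

*(a) $\nu_j\le\nu_i+D/2$ for all $j$, and*

*(b) $i$ has no twin.*

*The same criterion holds when all maps are linear and, if $T=1$, when they are only smooth. Sufficiency holds for every $D$.*

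The trends and range parameters play no role, and no rank condition on the nonstationarity is needed. The boundary case $\nu_j=\nu_i+D/2$ is identifiable.

## 3 Consistent estimation

Suppose that we observe $f(z(s,t))+\epsilon(s,t)$ for $s\in\{1/n,\dots,1\}^D$ and $t\le T$. The errors are centered and uncorrelated, with uniformly bounded variances. Divide $\mathcal S$ into $\lfloor n^{1/4}\rfloor^D$ equal cubes, and let $\bar x_n$ be the piecewise constant field of cube averages at each time.

Let $\mathcal F_1\subset\mathcal F_2\subset\cdots$ be sets of pairs of $C^p$ maps, with latent dimension at most $S$, each compact under locally uniform convergence. We assume that, almost surely, some pair in $\bigcup_M\mathcal F_M$ agrees with $(f,g)$ on the ranges of $z$ and $x$.

One choice for $\mathcal F_M$ is the set of all pairs whose derivatives of orders $0,\dots,p$ are bounded by $M$ and $M$-Lipschitz. The assumption then holds for *every* model, as one sees by multiplying $f$ and $g$ by cutoff functions. Another choice is a family of invertible networks with analytic activations, with size and weights bounded by $M$.

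The estimator is the least complex representation that fits the data. Let

$$\mathcal C_M=\{(\tilde z,\tilde f,\tilde g):(\tilde f,\tilde g)\in\mathcal F_M,\ \tilde z\in\mathcal R_{\tilde P,M},\ \tilde g(\tilde f(\tilde z))=\tilde z\}.$$

Take the smallest $M$ for which some triple in $\mathcal C_M$ satisfies $\|\tilde f(\tilde z)-\bar x_n\|_\infty\le1/\log n$. Let $\hat z_n$ be the path of a measurably chosen such triple, or zero if there is none. This uses no knowledge of $P$, the AR order, the coefficient functions or the noise law.

**Theorem 4.** *With probability tending to one, $\hat z_n$ has dimension $P$. For every pair $(i,t)$ covered by Theorem 1(iii),*

$$\max_a|\operatorname{Cor}(\hat z_{n,a}^t,z_i^t)|\to1\quad\text{in probability},$$

*where the correlation of the two functions is computed under the uniform measure on $\mathcal S$. If the true and candidate maps are analytic, the same holds for the correlation over $\mathcal S\times\{1,\dots,T\}$, for every $i$ covered by Theorem 2(i).*

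When Theorem 2(i) covers all components, the mean correlation coefficient used to assess methods in [18] thus tends to its optimal value.

## 4 Examples

**A single stationary map.** Let $T=1$ and $D=2$, and take stationary Matérn components with distinct smoothness values in $[1/2,3/2]$. Every component of every smooth mixture is identifiable from one map of an arbitrarily small region, however large $P$ is.

**Equal smoothness.** Let $T\ge2$, and let all components have the same $\nu_i$ and constant $\sigma_i$. Under analytic mixing, all components are identifiable as soon as each pair has different AR coefficients somewhere.

**The design of [18].** The simulations there use $D=2$ and $(\nu_1,\dots,\nu_6)=(0.5,1,0.25,2,0.75,1.5)$. Consider this design with fixed $T$, but with smooth coefficient functions and analytic mixing. There are no twins, and $\nu_*=1$. Hence $z_2,z_4,z_6$ are identifiable, with $z_2$ on the boundary. The components $z_1$ and $z_5$ are determined up to scale and an added function of $z_4$. The component $z_3$ is determined up to scale and an added function of $(z_4,z_6)$. No number of additional stations removes these ambiguities, although all six covariance kernels differ.

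## 5 Conclusions and Discussion

One realization on a bounded domain suffices for nonlinear and nonstationary BSS. For the AR model with analytic mixing and $D\le3$, the recoverable components are exactly those recoverable under linear mixing.

The positive results extend beyond Gaussian sources, since the sets in Proposition 1 do not depend on the model. They apply to mixtures of admissible laws and to laws absolutely continuous with respect to such mixtures. For instance, the trends, volatilities and AR coefficients in (2) may be random and dependent across components, provided they are independent of the innovations.

Some smoothness of the mixing is indispensable, because any two injective continuous paths are related by a homeomorphism of their ranges. We have not tried to minimize $p$, and ReLU networks are not covered. The estimator establishes consistency but is not a practical algorithm, and we make no claim about the variational objective of [18]. Rates of convergence and the regime $T\to\infty$ are left for future work.

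## A Lemmas for admissible fields

In this appendix $z$ is admissible, and the constants $C$ may depend on its law. We write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, and $\|\cdot\|_\beta$ is the norm of the Sobolev space $H^\beta(\mathbb R^D)$. The right side of (A1) is then $\sum_t\|\lambda_t\|_{-\beta}^2$ with $\beta=\nu_i+D/2<m$. Since $1/m<\min(\nu_i,1)$, (A1) implies

$$E|z^t(s)-z^t(s')|^2\le C|s-s'|^{2/m}.\tag{4}$$

**Lemma 1.** *For finitely many deterministic functions $\chi_k\in L^2(\mathcal S_k)$,*

$$\operatorname{Var}\Bigl(\sum_k\int_{\mathcal S_k}\chi_k\,\Delta_kz_i^t\,ds\Bigr)\le C\sum_k2^{-k(2\nu_i+D)}\int\chi_k^2\,ds .$$

*Proof.* Extend $\chi_k$ by zero. By (A1), the variance is at most

$$C\int\Bigl(\sum_k|\hat\chi_k(\xi)|\min(1,2^{-k}|\xi|)^m\Bigr)^2\langle\xi\rangle^{-2\beta}d\xi .$$

Since $m>\beta$, we have $\sum_{k\ge1}2^{2k\beta}\min(1,2^{-k}|\xi|)^{2m}\le C\langle\xi\rangle^{2\beta}$. Apply the Cauchy–Schwarz inequality in $k$ and then Plancherel's theorem. ∎

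**Lemma 2.** *Let $u=(u_1,\dots,u_d)$ consist of Gaussian fields on $\mathcal S$ with smooth means, each satisfying the upper bound in (A1) with exponent $\nu\in(0,m)$. If the derivatives of $\Phi\in C^m(\mathbb R^d)$ up to order $m$ are bounded by $M(1+|y|)$, then*

$$E|\Delta_k\Phi(u)(s)|^2\le CM^22^{-2k\nu}\quad\text{for all }s\in\mathcal S_k.$$

*Proof.* A large multiple of the Matérn covariance of smoothness $\nu$, minus the covariance of $u_i$, is positive semidefinite. Let $u_i'$ be an independent centered Gaussian field with this difference as its covariance. Then $u_i-Eu_i$ is the average of the two Matérn fields $u_i-Eu_i\pm u_i'$.

On an enlarged probability space, extend each of these to a stationary field on $\mathbb R^D$, and split its spectral representation at $|\xi|=2^k$. Adding the means to the low-frequency part gives $u=\bar u+u^\circ$. For every $b<\infty$,

$$\|u^\circ(s)\|_{L^b}\le C_b2^{-k\nu},\qquad\|\partial_1^j\bar u(s)\|_{L^b}\le C_b2^{kj(1-\nu/m)}\quad(0\le j\le m).$$

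For $b=2$, the first bound and the cases $j=0,m$ are direct spectral integrals, and the other $j$ follow by Hölder's inequality in $\xi$. Equivalence of Gaussian moments gives all $b$.

The first bound yields $\|\Phi(u(s))-\Phi(\bar u(s))\|_{L^2}\le CM2^{-k\nu}$. By Faà di Bruno's formula, each term of $\partial_1^m\Phi(\bar u)$ is a derivative of $\Phi$ times derivatives of $\bar u$ whose orders add up to $m$. Its $L^2$ norm is therefore at most $CM2^{k(m-\nu)}$. Finally, $\Delta_k\Phi(\bar u)$ is $\pm2^{-km}$ times an average of $\partial_1^m\Phi(\bar u)$. ∎

The next lemma is the main estimate. Gaussian integration by parts has been used for weighted power variations in [14]. Here it is combined with the near-orthogonality of scales in Lemma 1, which handles rougher components up to and including the boundary case.

**Lemma 3.** *Fix $j,t,t'$ and a deterministic measurable $\chi$ with $|\chi|\le1$. Let $F\in C^{m+1}(\mathbb R^P)$ depend only on the coordinates with $\nu_i\ge\nu_j-D/2$, and let its derivatives of orders $0,\dots,m+1$ be bounded by $M$. Then*

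$$E\Bigl|Q_n^{\nu_j}(F(z^t),z_j^{t'};\chi)-\int_{\mathcal S}\chi\,\partial_jF(z^t)K_j^{tt'}ds\Bigr|\le CM2^{-n/2},$$

*where $C$ does not depend on $F$ or $\chi$.*

*Proof.* Write $\nu=\nu_j$, $u=F(z^t)$, $a=\partial_jF(z^t)$ and $\zeta=z_j-Ez_j$. The differences of the mean are $O(2^{-km})$, and $m>2\nu$. Replacing $z_j^{t'}$ by $\zeta^{t'}$ therefore costs $O(M2^{-n})$.

Write $\zeta^t(s)=W(\theta^t(s))$, where $W$ is an isonormal process on a Hilbert space $H$. Let $\nabla$ and $\delta$ be its Malliavin derivative and divergence, with the other components held fixed. For scalar $G$ and $H$-valued $U$ in the Malliavin–Sobolev space $\mathbb D^{1,2}$, we have [15, Section 1.3]

$$G\,W(\theta)=\delta(G\theta)+\langle\nabla G,\theta\rangle_H,\qquad E\,\delta(U)^2\le E\|U\|_H^2+E\|\nabla U\|_{H\otimes H}^2 .$$

Here $\nabla u(s)=a(s)\theta^t(s)$. The first identity gives $Q_n^\nu(u,\zeta^{t'};\chi)=\delta(U)+V$, where

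$$U=2^{-n}\sum_{k\le2^n}2^{2k\nu}\int_{\mathcal S_k}\chi\,\Delta_ku\,\Delta_k\theta^{t'}ds,$$

$$V=2^{-n}\sum_{k\le2^n}2^{2k\nu}\int_{\mathcal S_k}\chi\,\langle\Delta_k(a\theta^t),\Delta_k\theta^{t'}\rangle_H\,ds .$$

Lemma 1 bounds $\|\sum_k\int\chi_k\Delta_k\theta^{t'}ds\|_H^2$. Apply it pathwise to $U$, and to each coordinate of $\nabla U$ in an orthonormal basis of $H$. This gives

$$E\,\delta(U)^2\le C4^{-n}\sum_{k\le2^n}2^{k(2\nu-D)}\int_{\mathcal S_k}E\bigl(|\Delta_ku|^2+\|\Delta_k(a\theta^t)\|_H^2\bigr)ds .$$

If $\zeta'$ is an independent copy of $\zeta^t$, then $E\|\Delta_k(a\theta^t)\|_H^2=E|\Delta_k(a\zeta')|^2$. Let $\nu'$ be the smallest $\nu_i$ that is at least $\nu-D/2$. Lemma 2, applied to $F(y)$ and to $\partial_jF(y)\,y'$, bounds the integrand by $CM^22^{-2k\nu'}$. Since $2\nu'\ge2\nu-D$, we obtain $E\,\delta(U)^2\le CM^22^{-n}$.

To evaluate $V$, put $s_l=s+l2^{-k}e_1$. The inner product in $V$ equals

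$$\sum_{l=0}^m(-1)^l\binom ml a(s_l)\operatorname{Cov}\bigl(\zeta^t(s_l),\Delta_k\zeta^{t'}(s)\bigr).$$

By (4) and the second part of (A2), replacing each $a(s_l)$ by $a(s)$ causes an $L^1$ error $O(M2^{-2k\nu-k/m})$. By the first part of (A2), what remains is $2^{-2k\nu}a(s)\bigl(K_j^{tt'}(s)+O(2^{-k\eta})\bigr)$. The set $\mathcal S\setminus\mathcal S_k$ has volume $O(2^{-k})$. After multiplication by $2^{2k\nu}$ these errors are summable in $k$, so $E|V-\int\chi aK_j^{tt'}ds|\le CM2^{-n}$. ∎

For a pair $(i,t)$, let $z_-$ collect the $PT-1$ scalar fields other than $z_i^t$, and put $d=D+PT-1$. Let $\mathcal G_n$ be the set of $G\in C^q(\mathbb R^d)$ whose derivatives of orders $0,\dots,q$ are bounded by $n$.

**Lemma 4.** *Almost surely, for all large $n$,*

$$\sup_{s\in B}|z_i^t(s)-G(s,z_-(s))|\ge e^{-n}\tag{5}$$

*for all $(i,t)$, all $G\in\mathcal G_n$, and all cubes $B$ in the regular partition of $\mathcal S$ with side $1/n$.*

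*Proof.* Take a grid of spacing $\varepsilon\le1$ in $B$ with $N\ge(n\varepsilon)^{-D}$ points. A bump function $\Psi$ at scale $\varepsilon$, equal to one at a given grid point and zero at the others, has $\|\Psi\|_\beta^2\le C\varepsilon^{-2\nu_i}$. Any signed measure $\lambda$ on the grid with unit mass at that point satisfies $1=\int\Psi\,d\lambda\le C\|\Psi\|_\beta\|\lambda\|_{-\beta}$. By (A1) and independence of the components, the conditional variance of $z_i^t$ at that point, given $z_-$ and the other grid values, is at least $\varepsilon^{2\nu_i}/C$. The same bound holds when conditioning on fewer grid values.

Choose $\varepsilon=(C_0e^{-n})^{1/\nu_i}$ with $C_0$ large. Then every interval of length $4e^{-n}$ has conditional probability at most $1/2$. Conditioning successively on the grid values, we obtain for each fixed $G$

$$\Pr\Bigl(\sup_B|z_i^t-G(\cdot,z_-)|\le2e^{-n}\Bigm|z_-\Bigr)\le2^{-N}.$$

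By the Kolmogorov–Tikhomirov bound [21, Theorem 2.7.1], applied on unit cubes, the restrictions of $\mathcal G_n$ to $[-n,n]^d$ have a uniform $e^{-n}$-net of log-cardinality at most $Cn^d(ne^n)^{d/q}$. The probability that $\sup|z_-|\le n$ and (5) fails for some $G$ and $B$ is thus at most

$$n^D\exp\bigl(Cn^d(ne^n)^{d/q}-C^{-1}n^{-D}e^{nD/\nu_i}\bigr).$$

This is summable, because $q>\nu_iPT\ge\nu_id/D$. The Borel–Cantelli lemma and the boundedness of the path finish the proof. ∎

Write $\Delta^m_v$ for the $m$th difference with step $v\in\mathbb R^D$.

**Lemma 5.** *Almost surely there is $M<\infty$ such that, wherever the difference is defined,*

$$|z_i^t(s)|\le M,\qquad|\Delta_v^mz_i^t(s)|\le M|v|^{\nu_i}\bigl(1+\bigl|\log|v|\bigr|\bigr)^2 .\tag{6}$$

*Proof.* The mean contributes $O(|v|^m)$. For $|v|\le2^{-k}$, the centered Gaussian process indexed by $(s,v)$ has standard deviation at most $C2^{-k\nu_i}$, by (A1). It has polynomial covering numbers, by (4). Dudley's entropy bound [21] shows that the expected supremum of its absolute value is at most $C\sqrt k\,2^{-k\nu_i}$. Apply Markov's inequality at the level $k^22^{-k\nu_i}$, and then the Borel–Cantelli lemma. ∎

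Hölder spaces on a cube are characterized by $m$th differences [20, Section 1.11]. Hence (6) bounds the $C^\alpha$ norm of $z_i^t$ for each non-integer $\alpha<\nu_i$, and it implies (R1).

**Lemma 6.** *If $v^1,\dots,v^T\in C^\alpha(\mathcal S)$ are deterministic and $\alpha>\nu_i+D/2$, then $z_i$ and $z_i+v$ have equivalent laws.*

*Proof.* Each $v^t$ extends to an element of $H^\beta(\mathbb R^D)$. By (A1), $|\sum_t\int v^td\lambda_t|^2\le C\operatorname{Var}(\sum_t\int z_i^td\lambda_t)$ for all $\lambda_1,\dots,\lambda_T$. Thus $v$ belongs to the Cameron–Martin space of $z_i$, and such shifts give equivalent laws [4]. ∎

## B Proofs

### B.1 Proof of Proposition 1

**Step 1. A bound that is uniform in $F$.** Fix $j,t,t'$ and a dyadic cube $B$. Split $z^t=(z',z'')$, where $z'$ contains the components with $\nu_i<\nu_j-D/2$. Split $\omega\in\mathbb R^P$ in the same way, and define

$$\mathcal E_n(\omega)=Q_n^{\nu_j}\bigl(e^{\mathrm i\omega''\cdot z''},z_j^{t'};\mathbf 1_Be^{\mathrm i\omega'\cdot z'}\bigr)-\int_B\mathrm i\omega_je^{\mathrm i\omega\cdot z^t}K_j^{tt'}ds .$$

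Enumerate the dyadic cubes. Let $V_n(z,\nu,K)$ be the sum of $\int\langle\omega\rangle^{-q}|\mathcal E_n(\omega)|\,d\omega$ over all $j,t,t'$ and the first $n$ cubes.

For an admissible field, apply Lemma 3 conditionally on $z'$ to real and imaginary parts. It gives $E|\mathcal E_n(\omega)|\le C\langle\omega\rangle^{m+1}2^{-n/2}$. As $q>m+1+P$, we get $EV_n\le Cn2^{-n/2}$. Hence, almost surely, $V_n\le1/n$ for all large $n$.

**Step 2. The compact sets.** Consider the triples $(z,\nu,K)$, with $z$ continuous, that satisfy the following conditions.

* The bounds (6) hold with constant $M$.
* Both (5) and $V_n\le1/n$ hold for all $n\ge M$.
* Each $K_i$ is symmetric with diagonal entries at least $1/M$, and its derivatives of orders $0,\dots,p$ are bounded by $M$ and $M$-Lipschitz.
* Each $\nu_i$ lies in $[1/m+1/M,\,(m-D)/2-1/M]$, and no difference $\nu_j-\nu_i$ lies in $(D/2,D/2+1/M)$.

The last condition makes the splitting in Step 1 locally constant in $\nu$. Thus $V_n$ is continuous under uniform convergence, by dominated convergence, and all the conditions are closed. By the Arzelà–Ascoli theorem, the triples form a compact set.

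Let $\mathcal R_{P,M}$ be the projection of this set onto $z$. By Step 1 and Lemmas 4 and 5, an admissible field, with its own $\nu$ and $K$, almost surely satisfies the conditions for some $M$. It remains to derive (R2) and (R3) from the conditions.

**Step 3. Property (R2).** Suppose that $F$ vanishes along the path, but its derivative in the variable $z_i^t$ is nonzero at some $s_0$. By continuity, we may take $s_0$ in the interior of $\mathcal S$. The implicit function theorem gives $z_i^t(s)=G(s,z_-(s))$ near $s_0$, with $G\in C^q$. After multiplication by a cutoff, $G$ lies in $\mathcal G_n$ for all large $n$. This contradicts (5).

**Step 4. Property (R3).** Let $F$ be as in (R3). Using a cutoff, we may assume that it has compact support. Then $F(y)=\int\hat F(\omega)e^{\mathrm i\omega\cdot y}d\omega$ with $|\hat F(\omega)|\le C\langle\omega\rangle^{-q}$. Integrating $\mathcal E_n$ against $\hat F$ and using $V_n\to0$ gives

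$$2^{-n}\sum_{k\le2^n}2^{2k\nu_j}\int_{B\cap\mathcal S_k}\Delta_k\bigl[F(z'(s),z''(\cdot))\bigr](s)\,\Delta_kz_j^{t'}(s)\,ds\;\longrightarrow\;\int_B\partial_jF(z^t)K_j^{tt'}ds .\tag{7}$$

In (7), $z'$ is held fixed inside the difference. To remove this restriction, let $i$ index a component of $z'$. By assumption and repeated use of (R2), all derivatives of $\partial_iF$ of order less than $m^2$ vanish along $z^t$. The repetition is allowed because $p=q+m^2$. Taylor's theorem gives $|\partial_iF(y)|\le C|y-z^t(s)|^{m^2}$ for all $s$ and $y$. Since $z^t$ is $1/m$-Hölder,

$$|F(z^t(s'))-F(z'(s),z''(s'))|\le C|s'-s|^m .$$

The left side of (7) therefore differs from $Q_n^{\nu_j}(F(z^t),z_j^{t'};\mathbf 1_B)$ by at most $C2^{-n}\sum_k2^{k(2\nu_j-m)}$, which tends to zero. ∎

### B.2 Proof of Theorem 1

Put $h=\tilde g\circ f$ and $\tilde h=g\circ\tilde f$, so that $\tilde z=h(z)$ and $z=\tilde h(\tilde z)$. Let $J^t(s)$ be the Jacobian of $h$ at $z^t(s)$, and let $\tilde J^t(s)$ be that of $\tilde h$ at $\tilde z^t(s)$. We omit $t$ when only one time is involved.

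**Step 1. The Jacobians are triangular.** The map $\tilde h\circ h-\mathrm{id}$ vanishes along $z$, so (R2) gives $\tilde JJ=\mathrm{Id}$. In the same way $J\tilde J=\mathrm{Id}$. Hence $\tilde P=P$.

Fix $a$. Among the indices $j$ with $J_{aj}\not\equiv0$, choose one with the smallest $\nu_j$. Then (R3) applies to $h_a$ and gives

$$[\tilde z_a,z_j]_{\nu_j}=J_{aj}K_j^{tt}\not\equiv0 .$$

By (R3) for coordinate functions, $Q_n^{\nu_j}(z_j,z_j;1)$ and $Q_n^{\tilde\nu_a}(\tilde z_a,\tilde z_a;1)$ are bounded. Suppose that $\tilde\nu_a>\nu_j$. For each fixed $k_0$,

$$Q_n^{\nu_j}(\tilde z_a,\tilde z_a;1)\le O(2^{-n})+2^{-2k_0(\tilde\nu_a-\nu_j)}Q_n^{\tilde\nu_a}(\tilde z_a,\tilde z_a;1),$$

so the left side tends to zero. The Cauchy–Schwarz inequality then gives $[\tilde z_a,z_j]_{\nu_j}=0$, a contradiction. Together with the symmetric argument, this shows

$$J_{ai}\equiv0\ \text{ if }\nu_i<\tilde\nu_a,\qquad\tilde J_{ia}\equiv0\ \text{ if }\tilde\nu_a<\nu_i .\tag{8}$$

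For a value $\nu$, let $J_\nu$ and $\tilde J_\nu$ be the blocks indexed by $\tilde\nu_a=\nu_i=\nu$. By (8), they are inverse to each other, and hence square. This proves (i). From now on, we order $\tilde z$ so that $\tilde\nu_i=\nu_i$.

**Step 2. An identity within each block.** Let $\nu_a=\nu_j=\nu$. By (8), we may compute $[\tilde z_a^t,z_j^{t'}]_\nu$ from (R3) for either path. Thus

$$J_{aj}^tK_j^{tt'}=\tilde J_{ja}^{t'}\tilde K_a^{tt'} .\tag{9}$$

Let $I=\{i:\nu_i=\nu\}$ and $K^{tt'}=\operatorname{diag}(K_i^{tt'}:i\in I)$, and define $\tilde K^{tt'}$ similarly. Then (9) becomes

$$J_\nu^tK^{tt'}(J_\nu^{t'})^\top=\tilde K^{tt'}.\tag{10}$$

**Step 3. The block is affine.** Fix $t$. We go through the smoothness values $\nu\ge\nu_*$ in decreasing order. The induction hypothesis is

$$J_{al}\equiv0\quad\text{whenever }\nu_*\le\nu_a<\nu_l\text{ and }\nu_l>\nu.\tag{11}$$

It is vacuous for the largest value. Let $a\in I$. By (8) and (11), $\partial_lh_a$ vanishes along the path for $l\notin I$. By (R2), so do its first derivatives.

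For $a,b\in I$, equation (10) says that the function

$$(s,y)\mapsto\sum_{i\in I}\partial_ih_a(y)K_i^{tt}(s)\partial_ih_b(y)-\mathbf 1_{\{a=b\}}\tilde K_a^{tt}(s)$$

vanishes along the path. After extending $K$ and $\tilde K$ to $\mathbb R^D$, (R2) allows us to differentiate this identity in $y_l$ with $s$ held fixed. Hence, along the path,

$$(\partial_lJ_\nu)K^{tt}J_\nu^\top+J_\nu K^{tt}(\partial_lJ_\nu)^\top=0,\qquad\text{where }(\partial_lJ_\nu)_{ai}=\partial_l\partial_ih_a(z).$$

For $j,i,l\in I$, put $\Theta_{jil}=(J_\nu^{-1}\partial_lJ_\nu)_{ji}/K_j^{tt}$. The last identity makes $\Theta$ antisymmetric in its first two indices. It is symmetric in its last two, because second derivatives commute. As in the classical proof that Euclidean isometries are affine,

$$\Theta_{jil}=\Theta_{jli}=-\Theta_{lji}=-\Theta_{lij}=\Theta_{ilj}=\Theta_{ijl}=-\Theta_{jil}.$$

Thus $\Theta=0$, and the whole Hessian of $h_a$ vanishes along the path.

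We cannot integrate along a rough path directly. Instead we use Morse's theorem [13], which states that the critical values of a $C^P$ function $\mathbb R^P\to\mathbb R$ form a null set. If the gradient of such a function vanishes along the path, its values along the path form an interval of measure zero, so it is constant there.

Applied to $\partial_ih_a$, this shows that $J_\nu$ is a constant invertible matrix $A_t$. Applied to the components of $h_I(y)-A_ty_I$, it gives $\tilde z_I=A_tz_I+d_t$.

**Step 4. The induction continues.** Let $j\in I$ and $\nu_*\le\nu_a<\nu$. Then $\nu_a\ge\nu-D/2$. By (R3) for the path $\tilde z$, we have $[\tilde z_a,\tilde z_b]_\nu=0$ for all $b\in I$. Since $z_j$ is an affine function of $\tilde z_I$, it follows that $[\tilde z_a,z_j]_\nu=0$.

By (8), property (R3) for the path $z$ applies to $h_a$ and shows that this same bracket equals $J_{aj}K_j^{tt}$. Hence $J_{aj}\equiv0$. This gives (11) for the next value of $\nu$ and completes the proof of (ii).

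**Step 5. Separation within a block.** By (10),

$$A_tK^{tt'}(K^{t't'})^{-1}K^{t't}A_t^\top=\tilde K^{tt'}(\tilde K^{t't'})^{-1}\tilde K^{t't}.$$

Defining $\tilde M_a$ from $\tilde K_a$, we can write this as

$$(A_t)_{aj}M_j(s,t')=(A_t^{-1})_{ja}\tilde M_a(s,t').$$

Since $M_j(s,t)>0$, a nonzero entry $(A_t)_{aj}$ forces $M_j$ to be a nonzero constant multiple of $\tilde M_a$. Choose $a$ with $(A_t)_{ai}\ne0$. Under the assumption of (iii), row $a$ has no other nonzero entry. ∎

### B.3 Proof of Theorem 2

**Step 1. Identities extend from the path.** Consider a finite sum of products of a $C^p$ function of $s$ and an analytic function of $(y^1,\dots,y^T)$. If it vanishes along a regular path, then by repeated use of (R2), so do all its $y$-derivatives. By analyticity, it vanishes for all $s\in\mathcal S$ and all $y$.

Consequently $f=\tilde f\circ h$ and $\tilde h=h^{-1}$ everywhere, and the zero pattern (8) holds on all of $\mathbb R^P$. Extending (9), and then setting $y^t=y^{t'}=y$, gives

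$$\partial_jh_a(y)\,K_j(s)=\partial_a\tilde h_j(h(y))\,\tilde K_a(s)\qquad\text{if }\nu_a=\nu_j .\tag{12}$$

**Step 2. A component without a twin.** By (12), if $\nu_a=\nu_j$ and $\partial_jh_a\not\equiv0$, then $K_j$ is a nonzero constant multiple of $\tilde K_a$.

Let $i$ have no twin, and choose $a$ in its block with $\partial_ih_a\not\equiv0$. Then $\partial_jh_a\equiv0$ for every other $j$ in the block. The diagonal blocks of the two Jacobians are inverse to each other, so $\partial_ih_a\cdot(\partial_a\tilde h_i\circ h)=1$. Now (12) reads $(\partial_ih_a(y))^2K_i(s)=\tilde K_a(s)$. By continuity, $\partial_ih_a$ is a nonzero constant, and hence

$$h_a(y)=c_iy_i+\psi_i(y_l:\nu_l>\nu_i).\tag{13}$$

If $\nu_i\ge\nu_*$, Theorem 1(ii) and Step 1 show that $h_a$ depends only on the variables of its own block. Thus $\psi_i$ is constant, which proves (i).

**Step 3. The remaining dependence.** If there are no twins, (13) holds for every $i$, and we may reorder so that $a=i$. We prove (3) by downward induction on $\nu_i$.

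Fix a time, and let $\nu_i<\nu_j\le\nu_i+D/2$. By (R3) for the two paths,

$$[\tilde z_i,\tilde z_j]_{\nu_j}=0,\qquad[\tilde z_i,z_j]_{\nu_j}=\partial_jh_i(z)K_j^{tt}.$$

By induction, $\tilde z_j=c_jz_j+\psi_j(z)$, where $\psi_j$ involves only components with $\nu_l>\nu_j+D/2$. By (R1), $\psi_j(z)\in C^{\alpha'}$ for some $\alpha'\in(\nu_j+D/2,m)$. Also $\tilde z_i\in C^\alpha$ for every $\alpha<\nu_i$, so we can arrange that $\alpha+\alpha'>2\nu_j$. Then $\Delta_k\tilde z_i\,\Delta_k\psi_j(z)=O(2^{-k(\alpha+\alpha')})$, which gives $[\tilde z_i,\psi_j(z)]_{\nu_j}=0$.

By bilinearity, $\partial_jh_i$ vanishes along the path. By Step 1, it vanishes everywhere. ∎

### B.4 Proof of Theorem 3

(i) Order the components by decreasing smoothness. The map $h$ is then triangular and has a smooth inverse. Conditioning on $h_1(z),\dots,h_{i-1}(z)$ is the same as conditioning on $z_1,\dots,z_{i-1}$.

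Given these fields, $h_i(z)$ is $c_iz_i$ plus a fixed function. By (R1), that function belongs to $C^\alpha$ for some $\alpha>\nu_i+D/2$. By Lemma 6, the conditional law is equivalent to the law of $c_iz_i$. By induction on $i$, the fields $h(z)$ and $(c_iz_i)_i$ have equivalent laws. Apply $f\circ h^{-1}$ to both.

(ii) Let $(\tilde z,\tilde f,\tilde g)$ be the other model, and suppose that the two laws of $x$ are not singular. By Proposition 1, some function $x$ has representations with both pairs of maps. By Theorem 2, $f=\tilde f\circ h$, where $h$ has the form (3) up to a permutation.

By the proof of (i), the law of $h(z)$ is equivalent to a Gaussian law. It is not singular to the Gaussian law of $\tilde z$, because these are the images of the two laws of $x$ under $\tilde g$. Two Gaussian laws that are not singular are equivalent, by the Feldman–Hájek theorem [4]. Applying $\tilde f$ finishes the proof. ∎

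### B.5 Proof of Proposition 2

Drop the index $i$. Let $\Gamma(s)$ be the strictly lower triangular $T\times T$ matrix with entries $\Gamma_{t,t-r}=\gamma_r(s,t)$ and zeros elsewhere. Then (2) reads

$$z(s,\cdot)=\mu(s,\cdot)+L(s)w(s,\cdot),\qquad L=(\mathrm{Id}-\Gamma)^{-1}\operatorname{diag}(\sigma).$$

The entries of $L$ and $L^{-1}$ have smooth compactly supported extensions. Multiplication by these is bounded on $H^{-\beta}$, which proves (A1).

Let $\ell$ be an entry of $L$, let $w$ now denote one innovation field, and put $\varepsilon=2^{-k}$. In the spectral representation of $w$, the variable $\Delta_k(\ell w)(s)$ has integrand $e^{\mathrm is\cdot\xi}b(\xi)$, where

$$b(\xi)=\sum_{l=0}^m(-1)^l\binom ml\ell(s+l\varepsilon e_1)e^{\mathrm il\varepsilon\xi_1}.$$

An $m$th difference is bounded by $2^m$ times the supremum of the function, and also by $\varepsilon^m$ times the supremum of its $m$th derivative. Apply this once with $\ell$ and once with $\ell-\ell(s)$, on a segment of length $m\varepsilon$. We obtain

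$$|b(\xi)|\le C\min(1,\varepsilon\langle\xi\rangle)^m,\qquad\bigl|b(\xi)-\ell(s)(1-e^{\mathrm i\varepsilon\xi_1})^m\bigr|\le C\varepsilon\min(1,\varepsilon\langle\xi\rangle)^{m-1}.$$

Since $m>2\nu$, integrating the first bound against the spectral density gives $O(\varepsilon^{2\nu})$. This proves the second part of (A2). Since $m>\nu+1$, the second bound gives

$$\|\Delta_k(\ell w)(s)-\ell(s)\Delta_kw(s)\|_{L^2}\le C\varepsilon^{\nu+1}.$$

Moreover,

$$\varepsilon^{-2\nu}\operatorname{Var}\Delta_kw(s)=\int|1-e^{\mathrm i\xi_1}|^{2m}(\varepsilon^2\phi^{-2}+|\xi|^2)^{-\beta}d\xi=\kappa_\nu+O(\varepsilon^2),$$

where $\kappa_\nu\in(0,\infty)$ is the value of the integral at $\varepsilon=0$. Thus (A2) holds with $K=\kappa_\nu LL^\top$.

Finally, let $\nu_i=\nu_j$ and $c>0$. By uniqueness of the Cholesky factor, $K_j=c^2K_i$ is equivalent to $L_j=cL_i$. This in turn is equivalent to $\sigma_j=c\sigma_i$ and $\Gamma_j=\Gamma_i$. ∎

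### B.6 Proof of Corollary 1

Sufficiency follows from Propositions 1 and 2 and Theorem 2(i). For smooth maps and $T=1$, use Theorem 1(iii) instead.

If (a) fails for some $j$, let $h$ replace $y_i$ by $y_i+y_j$. By Theorem 3(i), the maps $(f\circ h^{-1},h\circ g)$, with the same latent law, give $x$ an equivalent law.

If (b) fails, then $\nu_j=\nu_i$ and $L_j=cL_i$ for some $j\ne i$. For $D\le3$, centered Gaussian fields with spectral densities $(\phi^{-2}+|\xi|^2)^{-\nu-D/2}$, the same $\nu$ and different $\phi$ have equivalent laws on a bounded domain [23, Theorem 2]. Lemma 6 removes the means. Hence the law of $(z_i,z_j/c)$ is equivalent to that of two independent copies of $L_iw_i$, and the latter law is invariant under orthogonal transformations. Let $h$ replace $(y_i,y_j)$ by

$$\tfrac1{\sqrt2}\,(y_i+y_j/c,\;y_i-y_j/c).$$

The maps $(f\circ h^{-1},h\circ g)$, with these two copies as components $i$ and $j$, again give $x$ an equivalent law.

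In both cases $h(z)$ is almost surely regular, so $(h(z),f\circ h^{-1},h\circ g)$ is a representation of $x$. No row of the linear map $h$ is a multiple of the $i$th unit vector. By (R2), no component of $h(z)$ is then an affine function of $z_i$. Since $h$ is linear, the new maps are linear, analytic or smooth whenever the original ones are. ∎

### B.7 Proof of Theorem 4

The field $x=f(z)$ is almost surely $1/m$-Hölder, so its cube averages differ from it by $O(n^{-1/(4m)})$. There are $O(n^{D/4})$ cubes, each containing on the order of $n^{3D/4}$ sites. By Chebyshev's inequality, the probability that some averaged error exceeds $1/(2\log n)$ is $O(n^{-D/2}\log^2n)$. Therefore

$$\Pr\bigl(\|\bar x_n-x\|_\infty\le1/\log n\bigr)\to1 .$$

Every subsequence thus has a further subsequence along which, almost surely, this inequality holds eventually. Fix an outcome for which it does. By Proposition 1 and the assumption on $\mathcal F_M$, we may also assume that some $\mathcal C_{M_0}$ contains a representation of $x$. That triple is eventually feasible, so the selected triples eventually lie in the compact set $\mathcal C_{M_0}$. Their fitted fields are within $2/\log n$ of $x$. Every limit point is therefore a representation of $x$ with maps in $\mathcal F_{M_0}$.

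By Theorem 1, every limit point has dimension $P$ and, under the assumption of part (iii), a component $cz_i^t+d$ with $c\ne0$. In the analytic case, Theorem 2(i) gives such a component for all times at once. By (R3), $z_i^t$ is not constant, so the correlation is continuous at these limits. The conclusions hold almost surely along the further subsequence, and hence in probability along the whole sequence. ∎
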